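# What does training conserve? Loewner slits and the weights of deep residual networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Owhadi showed that ResNets trained with $L_2$ regularization are governed, in the infinite depth limit, by a Hamiltonian system. The norm of their weights is conserved across layers, and the weights are determined by an initial momentum. We construct examples showing how far this description can be improved for the tanh activation, in every width. Near any matrix with nonzero weights, *every* measurable weight profile of constant norm is the limit of the global minimizers of the training loss as the number of data points goes to infinity. It follows that the only continuous quantities conserved across layers are the functions of the norm, and that the first layers do not stably determine the last ones. It also follows that no bounded number of particles can approximate the trained weights, and that the large data limit need not solve the mean-field Hamiltonian equation. The proof identifies a tanh neuron with a Loewner evolution and compares an arbitrary competing network with the resulting slit by gluing holomorphic maps. The same identification shows that the result cannot be made global: in width one, trained networks satisfy an inequality that norm conservation does not imply.

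## 1. Introduction

### 1.1. Overview

In [16], ResNets trained with $L_2$ regularization are identified with discretized image registration algorithms, and four properties of the trained weights are derived. Their norm is nearly constant across layers. The first layer determines the others. The momentum representing them is often sparse. Finally, if the empirical distribution of positions and momenta converges, they have a mean-field limit of EPDiff type.

Is anything besides the norm conserved? Can the last three properties be made uniform in the number $N$ of data points? We answer both questions negatively, for the tanh network and the training loss of [16], by showing that the trained weights can be prescribed.

1. Near every constant profile with nonzero weights, each measurable profile of constant norm is the unique minimum-norm representation of its flow map (Thm. 2.1). It is the limit of the trained weights for suitable labels (Thm. 2.2). The width is arbitrary, and the weights need not be small.
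2. Every continuous quantity conserved across layers is a function of the norm (Cor. 2.3).
3. Two trained networks can asymptotically agree on any proper initial fraction of their layers and differ on the rest (Cor. 2.4).
4. The trained weights can converge while the total momentum diverges. They then stay at positive distance from all Hamiltonian trajectories with a bounded number of particles, and their limit does not solve the mean-field equation (Thm. 2.5).
5. In width one, some profiles of constant norm are not limits of trained weights for any data (Thm. 2.6).

The difficulty in (1) is to prove global minimality in a nonconvex problem, against all measurable competitors, for a candidate that need not solve the Hamiltonian system. We use the fact that, after a shift of the input by $i\pi/2$, the equation $\dot x=w\tanh x+b$ is the Loewner equation in a strip. The weight sets the speed at which a slit is cut, and the bias steers it. We show that a competitor with the same flow map must meet the prescribed path at every time around which its own weights are close to constant on average. On the remaining intervals it is strictly longer.

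### 1.2. Structure of the paper

Sec. 2 presents the setting and the results. Sec. 3 analyzes one neuron through Loewner evolution. Sec. 4 deduces minimality and the large data limit in every width. Sec. 5 treats momentum variables, and Sec. 6 proves the inequality in width one. Sec. 7 discusses related work, and Sec. 8 concludes.

## 2. Trained profiles

### 2.1. The learning problem

Fix a width $d\ge1$. Write $\mathcal M=\mathbb R^{d\times(d+1)}$, with the Frobenius norm $|\cdot|$, and $\varphi(x)=(\tanh x_1,\dots,\tanh x_d,1)$. A **profile** is an element $\theta=(W,b)$ of $L^2([0,1],\mathcal M)$, with norm $\|\theta\|$. Write $\phi^\theta$ for the time-one map of

$$\dot x=\theta(t)\varphi(x)=W(t)\tanh x+b(t).\tag{2.1}$$

This is a real analytic diffeomorphism of $\mathbb R^d$.

We identify the depth $L$ network $(I+w_L\varphi)\circ\cdots\circ(I+w_1\varphi)$ with the profile $\theta$ equal to $Lw_s$ on $[\frac{s-1}L,\frac sL)$, and denote it by $\phi^\theta_L$. Then $\|\theta\|^2=L\sum_s|w_s|^2$. Set $\phi^\theta_\infty=\phi^\theta$. Given $\nu,\lambda>0$ and data $X_n,Y_n\in\mathbb R^d$, the training problem of [16, Sec. 2.4–2.5] is to minimize

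$$\frac\nu2\|\theta\|^2+\lambda|V|^2+\sum_{n=1}^N\big|V\varphi(\phi_L^\theta(X_n))-Y_n\big|^2\tag{2.2}$$

over $\theta$ and $V\in\mathcal M$.

Since (2.1) is linear in $\theta$, the Arzelà–Ascoli theorem shows that weak convergence of profiles implies pointwise convergence of their flow maps. Hence minimizers exist. A profile is **trained** if it is the first component of a global minimizer of (2.2), with $L=\infty$, for some data.

### 2.2. Hamiltonian representation

By the first order optimality conditions, a trained profile solves the system of [16, Sec. 3.7],

$$\dot q_n=\theta\varphi(q_n),\qquad \dot p_n=-\nabla_q\big(p_n^T\theta\varphi(q)\big)\big|_{q=q_n},\qquad \theta=\sum_np_n\varphi(q_n)^T,\tag{2.3}$$

with $q_n(0)=X_n$. The Hamiltonian is $|\theta|^2/2$, so $|\theta(t)|$ is constant. Write $\mathcal H_m$ for the set of profiles generated by (2.3) with $m$ particles, whose initial positions and momenta are arbitrary.

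In the **mean-field equation** [16, Sec. 6.3], a probability measure $\mu_t$ on pairs $(q,p)$ is transported by the first two equations of (2.3), and $\theta(t)=\int p\,\varphi(q)^T\,d\mu_t$.

### 2.3. Prescribing the trained weights

**Theorem 2.1.** *Let $\theta_*=(W_*,b_*)\in\mathcal M$ be such that no entry of $W_*$ is zero. There exists $\varepsilon>0$ with the following property. If a profile $\theta$ satisfies*

$$|\theta(t)|\text{ is constant}\quad\text{and}\quad|\theta(t)-\theta_*|\le\varepsilon\qquad\text{for a.e. }t,\tag{2.4}$$

*then every profile $\tilde\theta\ne\theta$ with $\phi^{\tilde\theta}=\phi^\theta$ has $\|\tilde\theta\|>\|\theta\|$.*

We call a profile satisfying (2.4), for some such $\theta_*$ and its $\varepsilon$, **admissible**.

**Theorem 2.2.** *Fix $\nu,\lambda>0$ and an admissible $\theta$. Let $(X_n)$ be a sequence whose closure contains a ball, and let $Y_n=\tanh\phi^\theta(X_n)$. Let $L_N\in\mathbb N\cup\{\infty\}$ satisfy $L_N/\sqrt N\to\infty$. If $(\theta_N,V_N)$ is any global minimizer of (2.2) with $N$ data points and depth $L_N$, then $\theta_N\to\theta$ in $L^2$.*

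Both theorems are proved in Sec. 4. Some condition on $W_*$ is needed in Thm. 2.1. If $d\ge2$ and $W$ is diagonal, then the rows of $\theta$ can be reparametrized independently, and minimality forces each row to have constant norm.

### 2.4. Consequences

**Corollary 2.3.** *Let $Q:\mathcal M\to\mathbb R$ be continuous. If $Q(\theta(t))$ is constant in $t$ for every trained profile $\theta$, then $Q$ is a function of the norm.*

*Proof.* Fix a sphere centered at $0$ and a point $\theta_*$ on it as in Thm. 2.1. Let $\theta'$ be a point of the sphere within $\varepsilon$ of $\theta_*$. The profile equal to $\theta_*$ on $[0,\frac12]$ and to $\theta'$ afterwards is admissible. By Thm. 2.2 it is an a.e. limit of trained profiles, so $Q(\theta')=Q(\theta_*)$.

Thus $Q$ is locally constant on the part of the sphere where no entry of $W$ vanishes. That part is dense and has finitely many components. So $Q$ takes finitely many values on the sphere, which is connected. ∎

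The nonlinearity matters here. For $\dot x=Wx$, the analogue of (2.3) gives $\dot W=[W-W^T,W]$, and all the singular values of $W$ are conserved.

**Corollary 2.4.** *For every $t_0\in(0,1)$ there are two sequences of labels, on the same inputs, whose trained profiles satisfy*

$$\|\theta_N-\theta'_N\|_{L^2(0,t_0)}\to0,\qquad \lim_N\|\theta_N-\theta'_N\|_{L^2(t_0,1)}>0.$$

*Proof.* Apply Thm. 2.2 to two distinct admissible profiles that agree on $[0,t_0]$. ∎

Call $\theta$ **rough** if the only continuous $\xi:[0,1]\to\mathcal M$ with $\langle\xi,\theta\rangle=0$ a.e. is $\xi=0$. Continuous profiles are not rough, since $\dim\mathcal M\ge2$.

Rough admissible profiles exist near every $\theta_*$ as in Thm. 2.1. Choose a basis of $\mathcal M$ on the sphere through $\theta_*$, within $\varepsilon$ of $\theta_*$. Let $\theta$ take each of these values on a set that meets every interval in positive measure.

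**Theorem 2.5.** *In Thm. 2.2, let $\theta$ be rough and $L_N=\infty$. Then:*

1. *The momenta of $\theta_N$ satisfy $\sum_n|p_n(0)|\to\infty$.*
2. *The limit $\theta$ is not generated by any solution of the mean-field equation with $\int|p|\,d\mu_0<\infty$.*
3. *For every $m$, $\lim_N\operatorname{dist}_{L^2}(\theta_N,\mathcal H_m)>0$.*

The mean-field theorem of [16] assumes that the empirical distribution of the $(q_n,Np_n)$ converges. Thm. 2.5 shows that this assumption cannot be removed, even when the weights themselves converge. Note that the loss in (2.2) is a sum, as in [16]. Replacing it by an average while keeping $\nu$ fixed leads to a different regime, discussed in Sec. 7.1.

### 2.5. A global obstruction

Let $d=1$ and $\theta=(w,b)$. For an interval $I\subset[0,1]$, set

$$\omega(I)=\Big(\int_I|w|\Big)^{1/2}+\sup_{J\subset I}\Big|\int_Jb\Big|,$$

where $J$ ranges over subintervals.

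**Theorem 2.6.** *There are absolute constants $\omega_0,C>0$ such that every trained profile of width one satisfies*

$$\int_I|b|\le C\,\omega(I)\qquad\text{whenever }\omega(I)<\omega_0.\tag{2.5}$$

*Consequently, for every $\ell>0$, some profile with $|\theta(t)|\equiv\ell$ and $w>0$ is not an $L^2$ limit of trained profiles.*

## 3. Analysis through Loewner evolution

Fix $w_*>0$, $b_*\in\mathbb R$, $M\ge\max(w_*,|b_*|)$ and $T_*>0$. In this section, controls are measurable functions bounded by $M$ on intervals of length at most $T_*$. The constants $c,C>0$ depend only on these four numbers.

### 3.1. The complex flow

With $z=x+i\pi/2$, the equation $\dot x=w\tanh x+b$ becomes

$$\dot z=w\coth z+b.\tag{3.1}$$

Write $S=\{0<\operatorname{Im}z\le\pi/2\}$ and $\Lambda=\{\operatorname{Im}z=\pi/2\}$. Real inputs correspond to $\Lambda$.

On $\bar S\setminus\{0\}$ we have $\operatorname{Im}\coth z\le0$, with equality on $\Lambda$ and $\mathbb R$. These two lines are therefore invariant, and a solution in $\bar S$ can be continued until it reaches the pole $0$. When $w>0$, $\operatorname{Im}z$ is nonincreasing. Write $\Phi_{t\to s}$ for the flow from time $t$ to time $s$. It is holomorphic where it is defined.

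To follow solutions through the pole, set $y=z^2/2$. A **weak solution** is a continuous curve in $\bar S$ for which $y$ is absolutely continuous and

$$\dot y=w\,z\coth z+bz.\tag{3.2}$$

Since $\coth z-1/z$ is bounded on $\bar S$, weak solutions satisfy $|\dot y-w|\le C|z|$. They also satisfy $|\dot z|\le C(1+1/|z|)$ where $z\neq0$. With $r=|s-t|$, it follows that $|z(s)-z(t)|\le C\sqrt r$, and then that

$$\Big|y(s)-y(t)-\int_t^sw\Big|\le Cr\big(|z(t)|+\sqrt r\big)\le C\sqrt r\,\big(|y(t)|+r\big).\tag{3.3}$$

### 3.2. Regular times

Given $0<\delta\le w_*/2$, call a time $t$ **regular** for a control $(w,b)$ on $[0,T]$ if

$$\int_I\big(|w-w_*|+|b-b_*|\big)\le\delta|I|$$

for every interval $I\subset[0,T]$ with endpoint $t$. For these intervals $\int_Iw\ge w_*|I|/2$. By (3.3), a weak solution that vanishes at a regular time $t$ satisfies, for $0<r\le c$,

$$\operatorname{Re}y(t-r)\le-cr.\tag{3.4}$$

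In particular, $|\operatorname{Re}z|<\operatorname{Im}z$ and $\operatorname{Im}z\ge c\sqrt r$ at time $t-r$.

For $\kappa>1$, we cover $\bar S\setminus\{0\}$ by the two sets

$$U_+=\{z\in\bar S:|\operatorname{Re}z|>\kappa\operatorname{Im}z\},\qquad U_-=\{z\in\bar S:|\operatorname{Re}z|<2\kappa\operatorname{Im}z\}.$$

Their intersection consists of two wedges, each of which contains a segment of $\Lambda$.

**Lemma 3.1.** *One can choose $\kappa$ and $\delta$ so that the following holds at every regular time $t$. A solution with $z(t)\in U_+$ exists on $[t,T]$, and a solution with $z(t)\in U_-$ exists on $[0,t]$. In both cases*

$$|z(s)|\ge c|s-t|^{1/2}.\tag{3.5}$$

*If $0<t<T$, then $\Phi_{t\to T}$ has real limits $x_-<0<x_+$ at $0$ in the two halves of $U_+$, and $\Phi_{t\to0}$ has a limit $\zeta\in S$ at $0$ in $U_-$.*

*Proof.* Let $K$ be the set of points of $\bar S\setminus\{0\}$ that the constant control $(w_*,b_*)$ carries to $0$ within time $T_*$. It is bounded. By (3.4) and the monotonicity of $\operatorname{Im}z$, each of its points satisfies $|\operatorname{Re}z|<\operatorname{Im}z$ or $\operatorname{Im}z\ge c$. Choose $\kappa$ so that $K\cap\bar U_+=\emptyset$.

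If $z(t)\in U_+$, the angle between $y(t)$ and the negative real axis is bounded below. Hence $|y(t)+A|\ge c(|y(t)|+A)$ for all $A\ge0$. By (3.3), we get (3.5) for $0\le s-t\le r_1$, with $r_1>0$ independent of $\delta$. The same argument, with the positive axis, applies backward in time on $U_-$.

Suppose that no $\delta$ gives a uniform positive lower bound on $|z(s)|$ for $|s-t|\ge r_1$. Let $\delta\to0$ and apply the Arzelà–Ascoli theorem. We obtain a forward or backward weak solution $z_\infty(r)$ for the constant control. It starts in $\bar U_+$ or $\bar U_-$ respectively, is nonzero for $0<r\le r_1$, and vanishes at some $r\in(r_1,T_*]$.

- In the forward case, $z_\infty(r)\in K$ for small $r>0$. By monotonicity $\operatorname{Im}z_\infty(0)>0$. So $z_\infty(0)\in K$, a contradiction.
- In the backward case, $\operatorname{Im}z_\infty(r)>0$ for small $r>0$ (use (3.4) if $z_\infty(0)=0$). Since this quantity is nondecreasing in $r$, $z_\infty$ cannot vanish, again a contradiction.

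This proves (3.5). Next, along a solution,

$$\frac d{ds}\log\big(z(s)\,\Phi'_{t\to s}(z(t))\big)=\frac{w\coth z+b}z-\frac w{\sinh^2z}=O\Big(1+\frac1{|z|}\Big).$$

By (3.5), the integral of the right side is uniformly bounded. For $0<t<T$, the derivatives of $\Phi_{t\to T}$ on $U_+$ and of $\Phi_{t\to0}$ on $U_-$ are therefore bounded near $0$. The set $U_-$ and the halves of $U_+$ are convex, so the limits exist.

Approaching $0$ along the real axis and using (3.5) gives $x_-<0<x_+$. Finally, $\zeta$ is the initial value of a weak solution that vanishes at $t$ and is nonzero before. This solution is nonreal just before $t$ by (3.4), hence at all earlier times. ∎

From now on $\kappa$ and $\delta$ are fixed as in Lemma 3.1.

### 3.3. The slit

The next lemma is the classical fact that a Lipschitz driving function generates a slit (see [15]). We prove it in the form we need.

**Lemma 3.2.** *Suppose that $|w-w_*|+|b-b_*|\le\delta$ a.e. on $[0,T]$. For each $t\in[0,T]$ and $z\in\bar S$, there is a unique weak solution on $[0,t]$ ending at $z$. The resulting extension of $\Phi_{t\to s}(z)$, for $s\le t$, is jointly continuous. The curve $\gamma(\tau)=\Phi_{\tau\to0}(0)$ is simple, starts at $0$, and lies in $S$ for $\tau>0$. The flow $\Phi_{0\to\tau}$ maps $S\setminus\gamma((0,\tau])$ bijectively onto $S$.*

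*Proof.* All times are regular and $w>0$, so backward solutions from $S$ never reach the pole. Passing to the limit gives weak solutions ending at real points.

Backward uniqueness can fail only at a time $\tau$ when the solution vanishes. By (3.4), any two continuations satisfy $\operatorname{Re}y(\tau-r)\le-cr$ for small $r$. On this convex region, near $0$, the right side of (3.2) is Lipschitz in $y$ with constant $Cr^{-1/2}$. This constant is integrable in $r$, so Gronwall's inequality gives uniqueness. At all earlier times the solution lies in $S$. Continuity follows from uniqueness and compactness.

Consequently, for $\tau>0$, $\gamma(\tau)$ is the only point of $S$ whose forward solution first reaches the pole at time $\tau$. The remaining assertions follow. ∎

### 3.4. Synchronization

To a triple of controls $(w,b,a)$ we associate the planar system

$$\dot x=w\tanh x+b,\qquad\dot u=a\tanh x.\tag{3.6}$$

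The second equation will be used to couple different neurons.

**Lemma 3.3.** *Let $(w,b,a)$ on $[0,T]$ satisfy the hypothesis of Lemma 3.2. Let $(\tilde w,\tilde b,\tilde a)$ on $[0,\tilde T]$ generate the same end map in (3.6). If $t\in(0,\tilde T)$ is regular for $(\tilde w,\tilde b)$, then there is $\tau\in(0,T)$ such that*

$$\int_0^t(\tilde w,\tilde b,\tilde a)=\int_0^\tau(w,b,a).$$

*Proof.* We will use the following fact twice.

$(\ast)$ A bounded continuous function on $\bar S\setminus\{0\}$ that is holomorphic in the interior and real on the boundary is constant.

Indeed, it extends to a bounded entire function by Schwarz reflection and removal of isolated singularities.

*Step 1: choice of $\tau$.* Let $\tilde\Phi$ be the flow of the second control. Set $F=\tilde\Phi_{t\to\tilde T}$ on $U_+$ and $P=\tilde\Phi_{t\to0}$ on $U_-$, with limits $x_\pm$ and $\zeta$ as in Lemma 3.1. The end maps agree on $\Lambda$, so the identity theorem gives

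$$\Phi_{T\to0}\circ F=P\qquad\text{on }U_+\cap U_-.\tag{3.7}$$

Letting $z\to0$ in each wedge yields $\Phi_{T\to0}(x_\pm)=\zeta\in S$. The backward weak solutions from $x_+$ and $x_-$ thus leave the real axis, so each of them vanishes at some time in $(0,T)$. Since $\gamma$ is simple, they vanish at the same time $\tau$, and $\zeta=\gamma(\tau)$.

*Step 2: $P(U_-)$ avoids $\gamma([0,\tau])$.* The set $E=\{s\in[0,\tau]:\gamma(s)\in P(U_-)\}$ is relatively open and does not contain $0$. By (3.7) and Lemma 3.2, $P(U_+\cap U_-)$ avoids $\gamma$. Hence $E$ is also the set of $s$ with $\gamma(s)\in P(U_-\setminus U_+)$.

The set $P(U_-\setminus U_+)\cup\{\zeta\}$ is compact, being the continuous image of a closed triangle. Also $\gamma(s)\ne\zeta$ for $s<\tau$. So $E\cap[0,\tau)$ is closed in $[0,\tau)$, and is therefore empty. Since $E$ is open, $E=\emptyset$.

*Step 3: gluing the flows.* Define

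$$H=\Phi_{T\to\tau}\circ F\ \text{ on }U_+,\qquad H=\Phi_{0\to\tau}\circ P\ \text{ on }U_-.$$

The second expression is defined by Step 2, and the two agree on the overlap by (3.7). Thus $H$ is continuous on $\bar S\setminus\{0\}$ and holomorphic in the interior. It preserves $\Lambda$, and $H(z)-z$ is bounded.

For real $x>0$ we have $F(x)>x_+$. The backward solution from $F(x)$ stays to the right of the one from $x_+$, which is positive on $(\tau,T]$. So $H(x)$ is real. The same holds for $x<0$.

By $(\ast)$, $H(z)-z$ is constant. As $x\downarrow0$ we have $H(x)\to\Phi_{T\to\tau}(x_+)=0$, so $H$ is the identity. By analytic continuation,

$$\tilde\Phi_{0\to t}=\Phi_{0\to\tau}\qquad\text{on }\Lambda.\tag{3.8}$$

Letting $\operatorname{Re}z\to\pm\infty$ gives $\int_0^t(\tilde b\pm\tilde w)=\int_0^\tau(b\pm w)$.

*Step 4: the third control.* Let $\tilde z(\cdot)$ and $z(\cdot)$ be the solutions for the two controls with $\tilde z(t)=z(\tau)=z_0$. Define

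$$h(z_0)=\begin{cases}\displaystyle\int_t^{\tilde T}\tilde a\coth\tilde z-\int_\tau^Ta\coth z,&z_0\in U_+,\\[3mm]\displaystyle\int_0^\tau a\coth z-\int_0^t\tilde a\coth\tilde z,&z_0\in U_-.\end{cases}$$

By Lemma 3.1, both expressions are holomorphic and bounded. For $z_0\in\Lambda$, the two solutions have the same initial value by (3.8). Equality of the end maps in (3.6) then shows that the two expressions agree on $\Lambda\cap U_+\cap U_-$, hence on both wedges.

By $(\ast)$, $h$ is constant. Its limits at $\pm\infty$ are $\pm\big(\int_t^{\tilde T}\tilde a-\int_\tau^Ta\big)$, so this difference vanishes. Letting $x\to\infty$ in (3.6) also gives $\int_0^{\tilde T}\tilde a=\int_0^Ta$. Subtracting completes the proof. ∎

## 4. Minimality and the large data limit

Sections 4.1–4.3 prove Thm. 2.1.

### 4.1. Reduction to single neurons

Let $\theta$ satisfy (2.4). Suppose that $\phi^{\tilde\theta}=\phi^\theta$ and $\|\tilde\theta\|\le\|\theta\|$. Parametrize the paths $\int\theta$ and $\int\tilde\theta$ by arclength, which does not change the flow maps. We obtain unit speed paths $\Theta$ on $[0,T]$ and $\tilde\Theta$ on $[0,\tilde T]$, starting at $0$, with

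$$\tilde T\le\|\tilde\theta\|\le\|\theta\|=T.\tag{4.1}$$

Until the end of Sec. 4.3, $\theta=(W,b)$ and $\tilde\theta=(\tilde W,\tilde b)$ denote their velocities. Set $e=\theta_*/|\theta_*|$ and $\varepsilon'=2\varepsilon/|\theta_*|$. Then $|\theta-e|\le\varepsilon'$, and $T\le T_*:=2|\theta_*|$ for small $\varepsilon$.

Start (2.1) at $R\sigma$, with $\sigma\in\{\pm1\}^d$, and let $R\to\infty$. The displacement converges to $\Theta(T)(\sigma,1)$. The vectors $(\sigma,1)$ span $\mathbb R^{d+1}$, so

$$\tilde\Theta(\tilde T)=\Theta(T).\tag{4.2}$$

Now keep one initial coordinate $x_i$ fixed, and send each other coordinate $x_k$ to $\sigma_k\infty$. In the limit, $x_i$ solves the first equation of (3.6). For $j\ne i$, the displacement of $x_j$ converges to $\int W_{ji}\tanh x_i$, plus a constant determined by (4.2). Hence the reduced controls

$$\Big(W_{ii},\ \ b_i+\sum_{k\ne i}\sigma_kW_{ik},\ \ W_{ji}\Big)\tag{4.3}$$

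of $\theta$ and of $\tilde\theta$ generate the same end map in (3.6). If $d=1$, take the third control to be zero.

We apply Sec. 3 to these finitely many systems, with $M=\sqrt d$ and with the reduced controls of $e$ as reference values. If $e_{ii}<0$, we reverse time and change the sign of the controls, which inverts both end maps. By (4.2), the conclusion of Lemma 3.3 is unchanged.

### 4.2. Synchronized times

Set $f=1-\langle\tilde\theta,e\rangle=\frac12|\tilde\theta-e|^2$. For $\eta\in(0,1)$, let $O$ be the union of the open intervals $I\subset(0,\tilde T)$ with $\int_If>\eta|I|$. Let $G=[0,\tilde T]\setminus O$.

If $t\in G\cap(0,\tilde T)$, then every interval $I$ with endpoint $t$ satisfies

$$\int_If\le\eta|I|,\qquad\text{hence}\qquad\int_I|\tilde\theta-e|\le\sqrt{2\eta}\,|I|.\tag{4.4}$$

Choose $\eta$, depending only on $\theta_*$, so small that $(1+\sqrt d)\sqrt{2\eta}\le\delta$ for every reduced system. Then such a time $t$ is regular for all of them. Next choose $\varepsilon$ so small that $\varepsilon'^2<\eta$ and each entry of $W$ has the strict sign of the corresponding entry of $W_*$. The reduced controls of $\theta$ then satisfy the hypothesis of Lemma 3.2.

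Apply Lemma 3.3 at $t$. Since $\int_0^\tau W_{ii}$ is strictly monotone, the time it provides depends only on $i$. Call it $\tau_i$. Varying $\sigma$ and $j$ in (4.3) shows that row $i$ and column $i$ of $\tilde\Theta(t)$ equal those of $\Theta(\tau_i)$. Comparing the entries $(j,i)$ gives $\int_0^{\tau_i}W_{ji}=\int_0^{\tau_j}W_{ji}$, so $\tau_i=\tau_j$. Together with (4.2), this proves

$$\tilde\Theta(t)=\Theta(\tau(t))\quad\text{for }t\in G,\qquad\tau(0)=0,\quad\tau(\tilde T)=T.\tag{4.5}$$

The function $\langle\Theta,e\rangle$ has slope at least $1-\varepsilon'^2/2$. So $\Theta$ is a simple arc and $\tau$ is Lipschitz on $G$.

### 4.3. Comparison of lengths

Let $J=(t_1,t_2)$ be a component of $O$. Each compact subinterval of $J$ is covered by finitely many of the intervals defining $O$, and a minimal subcover has multiplicity at most two. Hence $\int_Jf\ge\eta|J|/2$. By (4.5),

$$\big\langle\Theta(\tau(t_2))-\Theta(\tau(t_1)),e\big\rangle=|J|-\int_Jf\le(1-\eta/2)|J|.$$

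The left side is positive. This follows from (4.4) if $J$ has an endpoint in $(0,\tilde T)$, and otherwise it equals $\langle\Theta(T),e\rangle$. Therefore

$$0<\tau(t_2)-\tau(t_1)\le\rho|J|,\qquad\rho:=\frac{1-\eta/2}{1-\varepsilon'^2/2}<1.$$

Extend $\tau$ affinely over the components of $O$. The intermediate value theorem shows that the arc $\Theta([0,T])$ is covered by $\tilde\Theta(G)$ and the subarcs $\Theta([\tau(t_1),\tau(t_2)])$. Taking one-dimensional Hausdorff measure gives

$$T\le|G|+\rho|O|=\tilde T-(1-\rho)|O|.$$

By (4.1), $O=\emptyset$ and $\tilde T=T$. Now $\tilde\Theta=\Theta\circ\tau$ everywhere. Comparing lengths on $[0,t]$ and on $[t,T]$ gives $\tau(t)=t$.

Finally, equality in (4.1) forces the original profile $\tilde\theta$ to have constant norm, by the Cauchy–Schwarz inequality. The two original profiles therefore coincide, which proves Thm. 2.1. ∎

### 4.4. Convergence of minimizers

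*Proof of Thm. 2.2.* Let $V_0=(I,0)$. If $L_N=\infty$, use $(\theta,V_0)$ as a test point in (2.2). Otherwise use $V_0$ and the weights $w_s=\int_{(s-1)/L_N}^{s/L_N}\theta$. This averaging does not increase $\|\theta\|$. Since $\theta$ is bounded, the error of the resulting Euler scheme is $O(1/L_N)$, uniformly in the input. So the data term is $O(N/L_N^2)$, and the minimum of (2.2) is at most

$$\frac\nu2\|\theta\|^2+\lambda|V_0|^2+o(1).\tag{4.6}$$

Every subsequence thus has a further subsequence along which $\theta_N\rightharpoonup\bar\theta$ weakly and $V_N\to\bar V$. The Euler error for $\theta_N$ is $O(\sum_s|w_s|^2)=O(1/L_N)$, so $\phi_{L_N}^{\theta_N}\to\phi^{\bar\theta}$ pointwise.

Set $\Delta=\bar V\varphi\circ\phi^{\bar\theta}-\tanh\phi^\theta$. By (4.6) and Fatou's lemma, $\sum_n|\Delta(X_n)|^2<\infty$. Hence $\Delta$ vanishes at every accumulation point of $(X_n)$, and therefore on a ball. By analyticity, $\Delta\equiv0$.

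Evaluating at $R\sigma$ and letting $R\to\infty$ gives $\bar V(\sigma,1)=\sigma$ for all sign vectors $\sigma$. So $\bar V=V_0$, and then $\phi^{\bar\theta}=\phi^\theta$. Now (4.6) yields $\|\bar\theta\|\le\limsup\|\theta_N\|\le\|\theta\|$. Thm. 2.1 gives $\bar\theta=\theta$. Weak convergence and convergence of the norms imply strong convergence. ∎

## 5. Momentum variables

*Proof of Thm. 2.5.* Let $E_\alpha$ be the vector fields $\varphi_j(x)\partial_{x_i}$, indexed by the entries $\alpha=(i,j)$ of $\theta$. Let $\mathcal B$ be the countable set of these fields and their iterated Lie brackets. The components of each $Z\in\mathcal B$ are polynomials in $\tanh x_1,\dots,\tanh x_d$, and so are bounded. For a solution of (2.3), set $P_t(Z)=\sum_np_n(t)\cdot Z(q_n(t))$. Then

$$\theta_\alpha(t)=P_t(E_\alpha),\qquad\frac d{dt}P_t(Z)=\sum_\alpha\theta_\alpha(t)\,P_t([E_\alpha,Z]).\tag{5.1}$$

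(1) The norms $|\theta_N(t)|$ are uniformly bounded, so $|p_n(t)|\le C|p_n(0)|$. By (5.1), $\theta_N$ has Lipschitz constant at most $C\sum_n|p_n(0)|$. If this sum were bounded along a subsequence, $\theta$ would be continuous, hence not rough.

(2) The same bound on $|p(t)|$ and dominated convergence show that a mean-field solution with $\int|p|\,d\mu_0<\infty$ generates a continuous profile.

(3) It suffices to show that $\theta$ is not in the closure of $\mathcal H_m$. The point is that the momenta may be unbounded and the particles may collide or escape to infinity.

Let $\mathcal R$ be the ring of real polynomials in the $md$ variables $\tanh q_{n,j}$. Each $Z\in\mathcal B$ defines an element $(Z(q_1),\dots,Z(q_m))$ of $\mathcal R^{md}$. By Hilbert's basis theorem, the submodule they generate is generated by finitely many of them, say those defined by $Z_1,\dots,Z_k$. Elements of $\mathcal R$ are bounded functions of the positions. So for each $Z\in\mathcal B$,

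$$|P_t(Z)|\le C_Z\,h(t),\qquad h(t):=\max_{j\le k}|P_t(Z_j)|,\tag{5.2}$$

with $C_Z$ independent of the positions and momenta.

Suppose that $\theta^i\in\mathcal H_m$ converges to $\theta$ in $L^2$. The constant norms $|\theta^i(t)|$ are then bounded. By (5.1), (5.2) and Gronwall's inequality, $h^i(t)\le Ch^i(0)$. If $h^i(0)$ had a bounded subsequence, the corresponding $\theta^i$ would be uniformly Lipschitz and $\theta$ would be continuous. So $h^i(0)\to\infty$.

For each $Z$, the functions $P_t^i(Z)/h^i(0)$ are bounded and uniformly Lipschitz. Along a diagonal subsequence they converge uniformly to continuous functions $\pi_t(Z)$. These satisfy

$$\max_j|\pi_0(Z_j)|=1,\qquad\pi_t(E_\alpha)\equiv0,\qquad\frac d{dt}\pi_t(Z)=\sum_\alpha\theta_\alpha(t)\,\pi_t([E_\alpha,Z]).$$

If $\pi_t(Z)\equiv0$, the last identity and the roughness of $\theta$ give $\pi_t([E_\alpha,Z])\equiv0$ for every $\alpha$. By induction $\pi$ vanishes on $\mathcal B$, which contradicts the first identity. ∎

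## 6. A second constraint in width one

We prove Thm. 2.6 by shortening any profile that violates (2.5). The idea is to cut an auxiliary slit, to perform the original evolution next to it, and then to remove it. The auxiliary slit reduces the cost of the bias by a fixed factor, and the flow map is unchanged.

### 6.1. Two commuting evolutions

A trained profile is bounded and has minimal norm among profiles with the same flow map. By reparametrization, its restriction to any interval $I$ has minimal length $\int_I|\theta|$ among controls with the same end map.

Rescale $I$ to $[0,1]$, and set $B(s)=\int_0^sb$ and $\omega=\omega(I)$. We may assume $\omega>0$. We have $\int|w|\le\omega^2$ and $|B|\le\omega$.

After subtracting $B$ from the state, the equation becomes $\dot x=w\tanh(x-\xi)$, with *center* $\xi=-B$. Conversely, any weight $w$ and any Lipschitz center $\xi$ starting at $0$ define a control. Its length is at most $\int|w|+\int|\dot\xi|$. Its end map is determined by the flow of this equation and the final value of $\xi$.

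Let $R=K\omega\le1$, where $K$ is a large absolute constant. On the square $(s,t)\in[0,1]^2$, with $D=\chi-\xi$, consider the system

$$\partial_t\xi=-\beta\coth D,\qquad\partial_s\chi=\alpha\coth D,\qquad\partial_t\alpha=\partial_s\beta=-\frac{2\alpha\beta}{\sinh^2D},\tag{6.1}$$

with data $(\alpha,\xi)=(w,-B)$ at $t=0$ and $(\beta,\chi)=(\omega^2,R)$ at $s=0$. Writing $\alpha=we^{-2f}$ and $\beta=\omega^2e^{-2g}$, this is the fixed point problem

$$f=\int_0^t\frac{\beta\,dt'}{\sinh^2D},\qquad g=\int_0^s\frac{\alpha\,ds'}{\sinh^2D},$$

$$D=R+B+\int_0^s\alpha\coth D\,ds'+\int_0^t\beta\coth D\,dt'.$$

Consider continuous triples $(f,g,D/R)$ within $\frac12$ of $(0,0,1)$ in the uniform norm. On this set, the associated map takes values within $O(1/K)$ of $(0,0,1)$ and has Lipschitz constant $O(1/K^2)$. Fix $K$ so that it is a contraction of the set into itself, and put $\omega_0=1/K$. The solution satisfies, with absolute constants,

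$$D\asymp\omega,\qquad\beta\asymp\omega^2,\qquad|\alpha|\le C|w|,\qquad f(s,1)\ge c_0>0.\tag{6.2}$$

By Gronwall's inequality in (6.1), $\xi$ and $\chi$ are Lipschitz in both variables.

Set $T_1=\tanh(x-\xi)$, $T_2=\tanh(x-\chi)$, $v_1=\alpha T_1$ and $v_2=\beta T_2$. The addition formula gives

$$(1-T_1^2)(T_2+\coth D)=\frac{T_1-T_2}{\sinh^2D}.$$

Using this identity, the symmetric one, and (6.1), we find

$$\partial_tv_1+v_2\,\partial_xv_1=-\frac{\alpha\beta\,(T_1+T_2)}{\sinh^2D}=\partial_sv_2+v_1\,\partial_xv_2.$$

Define $x(s,t)$ by following $v_2$ up the left side of the square and then $v_1$ horizontally. The function $\partial_tx-v_2(x)$ vanishes at $s=0$ and solves a homogeneous linear equation in $s$, so it is zero. Thus the flow along the bottom side, which is the original flow, equals the flow up the left side, along the top, and down the right side.

### 6.2. The cost of the detour

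Differentiating (6.1) and using (6.2) gives

$$\partial_t(\partial_s\xi)=-\frac\beta{\sinh^2D}\,\partial_s\xi+O\Big(\frac{|w|}\omega\Big),\qquad|\partial_s(\partial_t\chi)|\le C|w|\Big(\frac1\omega+\frac{|\partial_t\chi|}{\omega^2}\Big).$$

Since $\partial_s\xi=-b$ at $t=0$ and $\partial_t\chi=0$ at $s=0$, it follows that

$$\int_0^1|\partial_s\xi(s,1)|\,ds\le e^{-c_0}\int_0^1|b|+C\omega,\qquad|\partial_t\chi|\le C\omega.$$

We realize the detour as a control by inserting, at each corner, a move of the center between $\xi$ and $\chi$ with zero weight. Each of these four moves has length $D\le C\omega$, and the final center is the original one. The weights along the three sides contribute $O(\omega^2)$ to the length. By minimality,

$$\int_0^1|b|\le e^{-c_0}\int_0^1|b|+C\omega,$$

which proves (2.5).

For the last assertion of Thm. 2.6, take $w\equiv w_0\in(0,\ell)$. Let $b=\pm\sqrt{\ell^2-w_0^2}$ alternate in sign on $k$ equal intervals. Then $\omega([0,1])\le\sqrt{w_0}+\ell/k$, so (2.5) fails for $w_0$ small and $k$ large. Both sides of (2.5) are continuous in $L^2$, so it also fails for all nearby profiles. ∎

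## 7. Related work

### 7.1. Structure of trained weights

The Hamiltonian description of [16] was extended to leaky ResNets in [12]. Shooting with a small number of particles was proposed as a parametrization of deep networks in [18], which asks how many particles are needed. Thm. 2.5 shows that no bound in terms of the width and the norm is possible if the aim is to approximate the trained weights.

For an averaged loss with fixed regularization, a mean-field maximum principle holds [7], and the optimal weights are unique and Lipschitz in depth when the regularization is large [3]. Regularity in depth also results from penalizing differences between layers [17], or from gradient flow with a smooth initialization [14]. Rough weights have been observed numerically in [5]. Our examples concern exact global minimizers under the weight decay of [16].

The conservation laws of [13] hold along the training time of gradient flow, whereas those of Cor. 2.3 hold along the depth of a minimizer.

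### 7.2. Geodesics in groups of diffeomorphisms

Minimum-norm profiles are sub-Riemannian geodesics in the sense of [1], where it is pointed out that geodesics in infinite dimension may escape the maximum principle. The cost of representing a map by a flow is identified with a sub-Finsler distance in [4], and is computed there for a one-dimensional ReLU family.

Thm. 2.1 gives an explicit family of minimizers for finitely many analytic vector fields, including minimizers with corners. Corners are never minimizing in finite dimension [10]. The closest analogue we know is the theorem of Hambly and Lyons [11], by which a tree-reduced path is the shortest path with its signature. A tanh flow retains less information than the signature: the detour of Sec. 6 shortens paths with $w>0$, which are tree-reduced.

### 7.3. Complex singularities and Loewner evolution

The idea of reading the weights of a tanh network from its complex singularities is due to Fefferman [8], for networks of finite depth. Equation (3.1) is the dipolar Loewner equation [2], in a frame moving with the driving function. System (6.1) is a strip version of the Gibbons–Tsarev system [9], which expresses the commutation of two slits (see also [6]). We are not aware of an earlier use of Loewner evolution to study the weights of ResNets, or of an earlier form of Lemma 3.3.

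## 8. The slit behind the shadow

In the Platonic picture of [16], data are shadows of forms. For a tanh neuron with nearly constant weights, the form is a slit in a strip, and the data record its conformal map on a distant line. Given enough data, training recovers the slit, however irregularly it was steered. This is why the norm is the only conserved quantity, and why the finite-dimensional Hamiltonian description is not uniform in $N$.

We have not determined the closure of the set of trained profiles. It contains all admissible profiles, and in width one it is constrained by (2.5). The largest $\varepsilon$ in Thm. 2.1 remains open, as does the existence of a constraint like (2.5) in larger width. Our results concern global minimizers and say nothing about whether gradient descent finds them.

## References

[1] S. Arguillère and E. Trélat. Sub-Riemannian structures on groups of diffeomorphisms. arXiv:1409.8378.

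[2] M. Bauer, D. Bernard, and J. Houdayer. Dipolar stochastic Loewner evolutions. *J. Stat. Mech.*, P03001, 2005.

[3] B. Bonnet, C. Cipriani, M. Fornasier, and H. Huang. A measure theoretical approach to the mean-field maximum principle for training NeurODEs. arXiv:2107.08707.

[4] J. Cheng, Q. Li, T. Lin, and Z. Shen. Deep learning and the rate of approximation by flows. arXiv:2603.15363.

[5] A.-S. Cohen, R. Cont, A. Rossier, and R. Xu. Scaling properties of deep residual networks. arXiv:2105.12245.

[6] J. Dubédat. Commutation relations for Schramm–Loewner evolutions. *Comm. Pure Appl. Math.*, 60, 2007.

[7] W. E, J. Han, and Q. Li. A mean-field optimal control formulation of deep learning. *Res. Math. Sci.*, 6, 2019.

[8] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoam.*, 10, 1994.

[9] J. Gibbons and S. P. Tsarev. Conformal maps and reductions of the Benney equations. *Phys. Lett. A*, 258, 1999.

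[10] E. Hakavuori and E. Le Donne. Non-minimality of corners in subriemannian geometry. *Invent. Math.*, 206, 2016.

[11] B. Hambly and T. Lyons. Uniqueness for the signature of a path of bounded variation and the reduced path group. *Ann. of Math.*, 171, 2010.

[12] A. Jacot and A. Kaiser. Hamiltonian mechanics of feature learning: bottleneck structure in leaky ResNets. arXiv:2405.17573.

[13] S. Marcotte, R. Gribonval, and G. Peyré. Abide by the law and follow the flow: conservation laws for gradient flows. *NeurIPS*, 2023.

[14] P. Marion, Y.-H. Wu, M. E. Sander, and G. Biau. Implicit regularization of deep residual networks towards neural ODEs. arXiv:2309.01213.

[15] D. E. Marshall and S. Rohde. The Loewner differential equation and slit mappings. *J. Amer. Math. Soc.*, 18, 2005.

[16] H. Owhadi. Do ideas have shape? Idea registration as the continuous limit of artificial neural networks. arXiv:2008.03920.

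[17] M. Thorpe and Y. van Gennip. Deep limits of residual neural networks. arXiv:1810.11741.

[18] F.-X. Vialard, R. Kwitt, S. Wei, and M. Niethammer. A shooting formulation of deep learning. *NeurIPS*, 2020. arXiv:2006.10330.
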